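\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\CT}{\mathcal{T}}

\title{Model-Free Prediction of Analytic Trajectories by\\
Cascades of High-Gain Sub-Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without delay, a high-gain observer tolerates a wrong model, because raising the gain attenuates the model error. This article determines when cascades of high-gain sub-predictors of order $n\ge2$ do the same. The model error, evaluated along the trajectory, is assumed to be bounded and analytic in a time strip of half-width $\rho$. For the usual cascade, which splits the delay $h$ equally, we find the exact horizon $\rho/\kappa$, where $\kappa$ is an explicit function of the gain. Below it, the asymptotic error vanishes as sub-predictors are added, for any Lipschitz model that is analytic along the trajectory. Above it, some model errors are amplified exponentially. No gain moves this horizon beyond a multiple of $\rho$ that depends only on $n$. We then show that a graded splitting reaches every horizon with no model at all. For $h\ge\rho$ and $\epsilon\le1$, the least number of stable model-free sub-predictors with relative asymptotic error $\epsilon$, over all gains and splittings, is $\epsilon^{-1/(n-1)}\eu^{\pi h/(2\rho)}$ up to factors depending only on $n$. The logarithm of the least noise gain obeys the same law.
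\end{abstract}

\section{Introduction}

Transport and communication phenomena delay the action of a controller, and the standard remedy is to act on a prediction of the state \citep{krstic}. One way to obtain it is to run a copy of the plant ahead of time and correct it with a delayed output error. A single copy can only bridge a short delay, so longer ones are divided among a cascade of sub-predictors \citep{germani,ahmed,najafi}; see \citet{yu} for a recent extension to retarded plants.

For triangular nonlinear systems, each sub-predictor is a high-gain observer. Such observers owe their success to two properties. They dominate a \emph{known} Lipschitz nonlinearity \citep{gauthier}, and they attenuate an \emph{unknown} one, to the point that no model is needed \citep{esfandiari,khalilpraly}. A delay caps the gain \citep{lei}, which compromises both properties. \citet{rojas} recover the first one with a simple rule: split the delay $h$ into $N$ equal parts, fix a vector gain by dominant-pole placement, and dilate it by $\lambda=N/h$. If the model is exact, the prediction converges for all large $N$.

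Since $\lambda$ is then unbounded, one may ask whether the second property is recovered as well. The results we know fall short of this. Cascades for uncertain systems give ultimate bounds proportional to the uncertainty \citep{farza}. Schemes that extrapolate a disturbance by Taylor polynomials or finite differences \citep{sanz,furtat} require it to vary slowly over the delay. In signal processing, \citet{voss} cascades delayed filters to anticipate low-frequency signals, and \citet{dokuchaev} predicts signals with exponentially decaying spectra, in a weak sense, over a horizon limited by the decay rate.

Some rigidity is needed, since a smooth model error may start within the last $h$ units of time without leaving any trace in the measurements. We assume that it is analytic in a strip of half-width $\rho$, as happens along bounded trajectories of analytic systems with analytic inputs. Under this assumption we answer the question for sub-predictors of any order $n\ge2$.
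\begin{enumerate}
\item The cascade of \citeauthor{rojas}, with any stabilizing vector gain and a wrong analytic Lipschitz model, has an exact horizon $\rho/\kappa$. Below it the asymptotic output error is $O(N^{1-n})$. Above it the worst-case error grows exponentially with $N$ (Theorem~\ref{thm:uniform}).
\item No vector gain makes this horizon larger than $C_n\rho$ (Proposition~\ref{prop:kappa}).
\item With unequal delays and no model, every horizon can be reached. For $h\ge\rho$, the number of sub-predictors that is necessary and sufficient for relative accuracy $\epsilon\le1$ is of order $\epsilon^{-1/(n-1)}\eu^{\pi h/(2\rho)}$ (Theorem~\ref{thm:main}).
\end{enumerate}
It follows that, for known Lipschitz triangular systems with arbitrary inputs, an unknown analytic disturbance in the last equation can be almost decoupled from the prediction error, whatever the delay (Corollary~\ref{cor:decoupling}). The price is a large noise gain, whose order we also determine.

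Several ingredients come from other areas. That an unstable recursion can converge on analytic data was observed for difference schemes by \citet{dahlquist}. The instability is due to the complementary sensitivity integral \citep{middleton}, as in vehicle strings \citep{seiler}, where gains that increase along the string have also been used \citep{khatir}. The factor $\eu^{\pi h/(2\rho)}$ is known to govern the conditioning of analytic continuation along a strip \citep{trefethen}.

Section~\ref{sec:problem} states the problem and collects the tools. Section~\ref{sec:main} treats equal and graded splittings and proves the main result. Section~\ref{sec:tradeoff} discusses the resulting trade-offs, and Section~\ref{sec:example} gives an example. The remaining proofs are in the appendix.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}

Vectors carry the maximum norm $|\cdot|$, $\partial$ is the time derivative, and $\log^+=\max\{\log,0\}$. If $G(s)$ is the Laplace transform of an integrable function, then $G(\partial)$ denotes convolution with that function. The letters $C$ and $c$ denote positive constants that may change from line to line.

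A real signal $f$ on $\RE$ is \emph{$\rho$-analytic} if it has a bounded holomorphic extension to the strip $|\Im t|<\rho$. The supremum of its modulus there is $\norm{f}_\rho$, and $\norm{f}_0$ is the supremum on $\RE$. For signals on $[0,\infty)$ we use the half-strip $\Re t>0$, $|\Im t|<\rho$ instead.

\subsection{Problem statement}

Let $n\ge2$ and $h>0$, and consider
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+\varphi(x(t),u(t-h))+Bd(t)\;,\qquad y(t)=x_1(t)\;,
\end{equation}
where $x(t)\in\RE^n$, $Ax=[x_2,\dots,x_n,0]^\top$, and $B=[0,\dots,0,1]^\top$. The input $u$ is known, measurable, and locally bounded. The map $\varphi$ is the \emph{model} available to the designer. The unknown \emph{residual} $d$ accounts for everything the model omits.

\begin{ass}\label{ass:lip}
The model is continuous, triangular (that is, $\varphi_k$ depends only on $x_1,\dots,x_k$ and $u$), and $\gamma$-Lipschitz in $x$, uniformly in $u$.
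\end{ass}

Assumption~\ref{ass:lip} holds throughout. Choose delays $h_1,\dots,h_N\ge0$ with sum $h$ and gains $L_j=[l_{j,1},\dots,l_{j,n}]^\top$. With $\theta_j=h_1+\dots+h_j$ and $z^0_1=y$, the cascade is
\begin{equation}\label{eq:cascade}
 \dot z^j(t)=Az^j(t)+L_j\big(z_1^{j-1}(t)-z_1^j(t-h_j)\big)
 +\varphi\big(z^j(t),u(t-h+\theta_j)\big)\;,\quad j=1,\dots,N\;,
\end{equation}
and $z^N(t)$ is the prediction of $x(t+h)$. The errors $e^j(t)=z^j(t-\theta_j)-x(t)$ satisfy
\begin{equation}\label{eq:error}
 \dot e^j(t)=Ae^j(t)+L_j\,(e_1^{j-1}-e_1^j)(t-h_j)+\Delta(t,e^j(t))-Bd(t)\;,
\end{equation}
where $e^0=0$ and $\Delta(t,e)=\varphi(x(t)+e,u(t-h))-\varphi(x(t),u(t-h))$. The cascade is \emph{model-free} if $\varphi$ does not depend on $x$, so that $\Delta=0$.

\begin{prob}\label{prob:main}
For which delays $h$ can the effect of a $\rho$-analytic residual on $\limsup_{t\to\infty}|e^N(t)|$ be made arbitrarily small, and how many sub-predictors does this take?
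\end{prob}

The next assumption is used only in Theorem~\ref{thm:uniform}(a). For a model-free cascade it only bounds $\norm{d}_\rho$.

\begin{ass}\label{ass:analytic}
There are $r,M>0$ such that $\norm{d}_\rho\le M$, the map $\Delta$ extends holomorphically to $\Re t>0$, $|\Im t|<\rho$, $e\in\mathbb C^n$, $|e|<r$, and $|\partial_t^l\Delta|\le M$ there for $0\le l\le n-1$.
\end{ass}

\begin{rem}\label{rem:scope}
Let $y$ be the output of any real-analytic system, of any dimension, along a trajectory that stays in a compact set. Suppose that the input is bounded and analytic in a half-strip. By Cauchy's existence theorem, $y$ is $\rho$-analytic for some $\rho>0$ once an initial interval is discarded. Given any real-analytic model, for instance $\varphi=0$, set $x_1=y$, $x_{k+1}=\dot x_k-\varphi_k$, and $d=\dot x_n-\varphi_n$. Then \eqref{eq:plant} holds, and so does Assumption~\ref{ass:analytic} on a smaller half-strip. If the true plant is triangular of order $n$ and its first $n-1$ equations are modeled exactly, then $x$ is its state.
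\end{rem}

\subsection{Dilated sub-predictors and input-to-state stability}

To the $j$th sub-predictor we associate
\begin{equation}\label{eq:pDT}
 p_j(s)=\sum_{k=1}^n l_{j,k}s^{n-k}\;,\quad
 D_j(s)=s^n+p_j(s)\eu^{-h_js}\;,\quad
 T_j(s)=\frac{p_j(s)\eu^{-h_js}}{D_j(s)}=1-\frac{s^n}{D_j(s)}\;.
\end{equation}
It is \emph{stable} if $D_j$ has no zeros in $\Re s\ge0$. In that case $s^l/D_j(s)$ has an exponentially decaying impulse response for $0\le l\le n-1$.

\begin{defn}
A \emph{prototype} is a gain $L=[l_1,\dots,l_n]^\top$ that gives a stable sub-predictor for the delay $1$. Its functions \eqref{eq:pDT} are written $p$, $D$, and $T$. Its \emph{dilate} with delay $\eta>0$ has the gain $[l_1/\eta,\dots,l_n/\eta^n]^\top$ and the transfer function $T(\eta s)$. A \emph{uniform cascade} consists of $N$ dilates with $\eta=h/N$.
\end{defn}

The design of \citet{rojas} is the uniform cascade whose prototype $L^\star$ gives $D$ a dominant root of multiplicity $n+1$. In a uniform cascade, the dilated errors $\xi^j_k(\tau)=\eta^{k-1}e^j_k(\eta\tau)$ obey
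\begin{equation}\label{eq:dilated}
 \frac{\rd\xi^j}{\rd\tau}=A\xi^j+L\,(\xi_1^{j-1}-\xi_1^j)(\tau-1)
 +\eta\,\Delta_\eta(\tau,\xi^j)-\eta^nBd(\eta\tau)\;.
\end{equation}
Here $\Delta_\eta(\tau,0)=0$ and, by triangularity, $\Delta_\eta$ is $\gamma$-Lipschitz in $\xi$ for $\eta\le1$. The following is an incremental form of their input-to-state stability argument.

\begin{lem}\label{lem:iss}
Consider a model-free cascade of stable sub-predictors, or a uniform cascade with $N\ge N_0(L,\gamma,h)$. Let $e$ and $\bar e$ solve \eqref{eq:error} on $[t_0,t]$ with $-Bd$ replaced by forcing terms $f^j$ and $\bar f^j$, respectively. Then
\[
 |e(t)-\bar e(t)|\le C\eu^{-c(t-t_0)}\sup_{[t_0-h,t_0]}|e-\bar e|
 +C\sup_{[t_0,t]}|f-\bar f|\;,
\]
where $C$ and $c$ depend only on the cascade and on $\gamma$.
\end{lem}

Suppose that $\Delta(t,e^j)-Bd$ is replaced by a given term $Bw^j$ in \eqref{eq:error}. For bounded $e_1^{j-1}$ and $w^j$ on $\RE$, a dilate with delay $\eta$ then has the bounded solution
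\begin{equation}\label{eq:link}
 e^j_k=P_k(\eta\partial)\,\partial^{k-1}e_1^{j-1}+\eta^{n+1-k}G_k(\eta\partial)\,w^j\;,
\end{equation}
where, by successive elimination,
\[
 P_k(s)=\frac{\eu^{-s}\sum_{i\ge k}l_is^{n-i}}{D(s)}\;,\qquad
 G_k(s)=\frac{s^{k-1}+\eu^{-s}\sum_{i<k}l_is^{k-1-i}}{D(s)}\;.
\]
In particular, $P_1=T$ and $G_1=1/D$. For $k+l\le n$ the kernels of $P_k$ and $s^lG_k$ are integrable. Hence, for every $a\ge0$,
\begin{equation}\label{eq:state}
 \norm{\partial^le^j_k}_a\le C\norm{\partial^{k+l-1}e_1^{j-1}}_a
 +C\eta^{n+1-k-l}\norm{w^j}_a\;,
\end{equation}
with $C$ depending only on $L$.

In any model-free cascade of stable sub-predictors we have $e_1^j=T_j(\partial)e_1^{j-1}-D_j^{-1}(\partial)d$. The recursion telescopes, so the bounded solution is
\begin{equation}\label{eq:Z}
 e_1^N=-Z(\partial)d\;,\qquad
 Z(s)=\sum_{j=1}^N\frac{1}{D_j(s)}\prod_{i>j}T_i(s)=\frac{1-\CT(s)}{s^n}\;,\qquad
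 \CT=\prod_{j=1}^NT_j\;.
\end{equation}

\subsection{Analytic signals}

Ultimate bounds can be read off from solutions on the whole line.

\begin{lem}\label{lem:line}
Consider a cascade as in Lemma~\ref{lem:iss}. Suppose that, for all data $(\bar d,\bar\Delta)$ satisfying the bounds of Assumption~\ref{ass:analytic} on the full strip, with $\bar\Delta$ triangular and $\bar\Delta(t,0)=0$, equation \eqref{eq:error} has a solution on $\RE$ with $|\bar e^j|\le r/2$ and $|\bar e_k^N|\le\beta_k\norm{\bar d}_\rho$. Then Assumption~\ref{ass:analytic} implies $\limsup_{t\to\infty}|e_k^N(t)|\le\beta_k\norm{d}_\rho$ for all initial conditions. For a model-free cascade it suffices to consider $\bar\Delta=0$ and any bounded solution $\bar e$.
\end{lem}

A filter that amplifies high frequencies remains bounded if part of the strip is given up.

\begin{lem}\label{lem:mult}
Let $G$ have an integrable kernel, let $0\le\rho'<\rho$, and set $\mu(\omega)=G(\iu\omega)/\cosh((\rho-\rho')\omega)$. If $\mu,\mu'\in\mathcal L^2(\RE)$, then every $\rho$-analytic $f$ on $\RE$ satisfies
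\[
 \norm{G(\partial)f}_{\rho'}\le
 C\big(\norm{\mu}_{\mathcal L^2}\norm{\mu'}_{\mathcal L^2}\big)^{1/2}\norm{f}_\rho
\]
with an absolute constant $C$.
\end{lem}

\section{High-gain sub-predictors under model errors}\label{sec:main}

\subsection{The horizon of a uniform cascade}

Each sub-predictor of a uniform cascade contributes an output error of order $N^{-n}$, which suggests a total of order $N^{1-n}$. However, these errors pass through powers of $T$, and $|T(\iu\omega)|$ exceeds one at some frequencies. The relevant measure of this excess is
\begin{equation}\label{eq:kappa}
 \kappa(L)=\sup_{\omega>0}\frac{\log|T(\iu\omega)|}{\omega}\;,
\end{equation}
which is finite because $T(\iu\omega)$ is bounded and equals $1+O(\omega^n)$. The cascade amplifies the frequency $\omega$ by at most $\eu^{\kappa h\omega}$ for every $N$, whereas a $\rho$-analytic signal has content of order $\eu^{-\rho\omega}$ at that frequency. The comparison of these exponents decides the outcome, even when the sub-predictors are nonlinear.

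\begin{thm}\label{thm:uniform}
Consider the uniform cascades with a prototype $L$, and let $\kappa=\kappa(L)$.
\begin{enumerate}
\item[(a)] Let $\kappa h<\rho$ and let Assumption~\ref{ass:analytic} hold. There are $N_1$ and $C$, depending only on $L,h,\rho,\gamma,r,M$, such that for $N\ge N_1$ and all initial conditions,
\[
 \limsup_{t\to\infty}|e_1^N(t)|\le\frac{C}{N^{n-1}}\norm{d}_\rho\;,\qquad
 \limsup_{t\to\infty}|e^N(t)|\le\frac{C\log N}{N}\norm{d}_\rho\;.
\]
\item[(b)] Let $\kappa h>\rho$. There is $c>0$ such that, for every large $N$, some sinusoid $d$ with $\norm{d}_\rho\le1$ gives $\limsup_{t\to\infty}|e_1^N(t)|\ge\eu^{cN}$ for all inputs and initial conditions.
\end{enumerate}
\end{thm}

One might try to extend the horizon $\rho/\kappa(L)$ by tuning $L$, for example with poles on widely separated scales. This has a limited effect.

\begin{prop}\label{prop:kappa}
For each $n\ge2$ there is $c_n>0$ such that $\kappa(L)\ge c_n$ for every prototype $L$.
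\end{prop}

\subsection{Grading the delays}

We now fix a prototype whose polynomial $p$ is Hurwitz of degree $n-1$. One such prototype is given by $p(s)=(s+a)^n-s^n$ with $a>0$ small. Indeed, the zeros of $p$ have real part $-a/2$, and after rescaling time $D$ is the perturbation of $(s+1)^n$ by the small delay $a$. For $n=2$, the gain $L^\star$ also qualifies.

Let $\psi(\omega)=\log|T(\iu\omega)|$. The function $p/D$ has no zeros or poles in $\Re s\ge0$ and behaves like $l_1/s$ at infinity, so Poisson's formula gives
\[
 \log T(\sigma)+\sigma=\frac{2\sigma}{\pi}\int_0^\infty\frac{\psi(\omega)}{\sigma^2+\omega^2}\rd\omega\;,\qquad\sigma>0\;.
\]
Dividing by $\sigma$, letting $\sigma\to0$, and using $n\ge2$, we obtain the classical identity \citep{middleton}
\begin{equation}\label{eq:bode}
 \int_0^\infty\frac{\psi(\omega)}{\omega^2}\rd\omega=\frac{\pi}{2}\;.
\end{equation}
Also, $T'(s)=O(s^{n-1})$ at the origin, while $p'/p$ and $D'/D$ are $O(1/\omega)$ along the imaginary axis. Therefore
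\begin{equation}\label{eq:psi}
 |\psi'(\omega)|\le\frac{C}{1+\omega}\;,\qquad
 \left|\frac{T'(\iu\omega)}{T(\iu\omega)}\right|\le C\omega^{n-1}\;,\qquad\omega\ge0\;.
\end{equation}

By \eqref{eq:bode}, every cascade of dilates satisfies $\int_0^\infty\omega^{-2}\log|\CT(\iu\omega)|\rd\omega=\pi h/2$. Analyticity allows $\log|\CT(\iu\omega)|$ to be almost $\rho\omega$, and $\int\rho\,\rd\omega/\omega$ diverges. Any delay can thus be accommodated if the amplification is spread over enough frequencies. Equal delays concentrate it near $\omega=N/h$. We spread it by letting the scalar gains $1/h_j$ form an approximately arithmetic progression with step $\pi/(2\rho)$, thinned at both ends. The next statement is normalized to $\rho=1$.

\begin{prop}\label{prop:graded}
There is $C$, depending only on the prototype fixed above, with the following property. For all $\Omega\ge1$ and $h'>0$ there are positive delays $h_1,\dots,h_{N'}$ with sum $h'$ such that
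\[
 N'\le C\,\Omega\,\eu^{\pi h'/2}\;,\qquad h_j\le\frac{1}{\Omega+j}\;,\qquad
 \prod_{j=1}^{N'}|T(\iu\omega h_j)|\le C\eu^{\omega-\sqrt\omega/4}\quad(\omega\ge0)\;.
\]
\end{prop}

\subsection{The number of sub-predictors}

To show that grading is optimal, we need inequalities that hold for every gain.

\begin{lem}\label{lem:link}
There is $C$, depending only on $n$, such that every stable sub-predictor has $b_j:=D_j(0)>0$ and satisfies, for all $S,W>0$,
\begin{align}
 &h_j^n\le C/b_j\;,\label{eq:L1}\\
 &\frac1S\int_S^{2S}\log|T_j(\sigma)|\rd\sigma\ge-CS^n/b_j\;,\label{eq:L2}\\
 &\int_W^\infty\frac{\log^+|T_j(\iu\omega)|}{\omega^2}\rd\omega\le C/W\;.\label{eq:L3}
\end{align}
\end{lem}

\begin{defn}
A model-free cascade of stable sub-predictors has \emph{accuracy} $\epsilon$ if
\[
 \limsup_{t\to\infty}|z_1^N(t)-y(t+h)|\le\epsilon\,\rho^n\norm{d}_\rho
\]
for every $\rho$-analytic residual $d$. Its \emph{noise gain} is $\Gamma=\sup_\omega|\CT(\iu\omega)|$, the gain from the measurement to the predicted output.
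\end{defn}

\begin{thm}[Main result]\label{thm:main}
Let $n\ge2$, $h\ge\rho>0$, and $0<\epsilon\le1$, and set
\[
 N_\star=\epsilon^{-1/(n-1)}\exp\left(\frac{\pi h}{2\rho}\right)\;.
\]
There are $C,c>0$, depending only on $n$, such that the following holds.
\begin{enumerate}
\item[(a)] Some model-free cascade of stable sub-predictors has $N\le CN_\star$, $\log\Gamma\le CN_\star$, and accuracy $\epsilon$. It predicts the whole state: for every $\rho$-analytic $d$ and all initial conditions,
\[
 \limsup_{t\to\infty}|z^N_k(t)-x_k(t+h)|\le\epsilon\,\rho^{n+1-k}\norm{d}_\rho\;,\qquad k=1,\dots,n\;.
\]
\item[(b)] Every model-free cascade of stable sub-predictors with accuracy $\epsilon$ has $N\ge cN_\star$ and $\log\Gamma\ge cN_\star$, whatever its gains $L_j$ and delays $h_j$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the main result]
The dilation $t\mapsto t/\rho$, $x_k\mapsto\rho^{k-1-n}x_k$ reduces the problem to $\rho=1$ and $h\ge1$.

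(a) Take $\Omega$ large and put $\beta=\Omega^{1-n}\le 2^{-n}$. We use the $N'$ dilates given by Proposition~\ref{prop:graded} for $h'=h-\beta$, followed by one dilate with delay $\beta$. Let $\CT$ and $Z$ refer, in this part, to the first $N'$ of them. Their delays satisfy $\sum_jh_j^n\le\beta$.

For $s$ on the imaginary axis, and also for $|s|\le2$ when $\Omega$ is large, we have $|1-T(h_js)|\le C|h_js|^n$. For these $s$ it follows that $|1-\CT(s)|\le\exp(C\beta|s|^n)-1$, so $|Z(s)|\le C\beta$ whenever $\beta|s|^n\le1$. At the other points of the imaginary axis, $|Z|\le\beta(1+|\CT|)$.

Cauchy's estimate gives $|Z'(\iu\omega)|\le C\beta$ for $|\omega|\le1$. For $|\omega|\ge1$ we use $|Z'|\le|\CT'|/|\omega|^n+n|Z|$ together with $|\CT'|\le C\beta|\omega|^{n-1}|\CT|$, which follows from \eqref{eq:psi}. By Proposition~\ref{prop:graded},
\[
 \frac{|Z(\iu\omega)|+|Z'(\iu\omega)|}{\cosh\omega}\le C\beta\,\eu^{-\sqrt{|\omega|}/4}\;,\qquad\omega\in\RE\;.
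\]
Let $d$ be $1$-analytic on $\RE$. Lemma~\ref{lem:mult}, applied to $s^lZ(s)$, gives $\|\partial^le_1^{N'}\|_0\le C\beta\norm{d}_1$ for $0\le l\le n-1$. Applying \eqref{eq:state} to the last sub-predictor, we obtain $\norm{e_k^N}_0\le C\beta\norm{d}_1$ for all $k$.

Choose $\Omega=C\epsilon^{-1/(n-1)}$ with $C$ large. Lemma~\ref{lem:line} gives the error bound, and Proposition~\ref{prop:graded} gives $N\le CN_\star$. Finally, $\log\Gamma\le N\sup\psi\le CN_\star$.

(b) Test the accuracy with $d(t)=\cos\omega t$, for which $\norm{d}_1\le\cosh\omega$. By \eqref{eq:Z}, $|Z(\iu\omega)|\le\epsilon\cosh\omega$. The cases $\omega=0$ and $\omega>0$ give, respectively,
\begin{equation}\label{eq:test}
 \sum_{j=1}^N\frac1{b_j}\le\epsilon\;,\qquad
 \log|\CT(\iu\omega)|\le\omega+n\log(1+\omega)\;.
\end{equation}
Summing \eqref{eq:L2} over $j$, we find for each $S>0$ a point $\sigma\in[S,2S]$ with
\begin{equation}\label{eq:real}
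 \log|\CT(\sigma)|\ge-C\epsilon S^n\;.
\end{equation}
The function $\eu^{hs}\CT(s)=\prod_jp_j(s)/D_j(s)$ is bounded and holomorphic in $\Re s\ge0$. The Poisson--Jensen inequality therefore reads
\begin{equation}\label{eq:poisson}
 h+\frac{\log|\CT(\sigma)|}{\sigma}\le
 \frac2\pi\int_0^\infty\frac{\log|\CT(\iu\omega)|}{\sigma^2+\omega^2}\rd\omega\;.
\end{equation}

Put $S_0=\epsilon^{-1/(n-1)}\ge1$ and $W=\min\{N,\log\Gamma\}$. We first show that $W\ge cS_0$. By H\"older's inequality, \eqref{eq:L1}, and \eqref{eq:test},
\[
 1\le h^n\le N^{n-1}\sum_jh_j^n\le CN^{n-1}\epsilon\;,
\]
so $N\ge cS_0$. If $S$ is a small enough multiple of $S_0$, the left side of \eqref{eq:poisson} is at least $1/2$ by \eqref{eq:real}. The right side is at most $(\log\Gamma)/\sigma$, so $\log\Gamma\ge cS_0$.

Now take $S=S_0$. The left side of \eqref{eq:poisson} is at least $h-C$. The integral over $[W,\infty)$ is at most $C$, by \eqref{eq:L3} if $W=N$ and trivially if $W=\log\Gamma$. On $[0,W]$ we use \eqref{eq:test} and $\sigma\ge S_0\ge1$. This gives
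\[
 h\le\frac1\pi\log\left(1+\frac{W^2}{S_0^2}\right)+C_1
\]
with $C_1$ depending only on $n$. If $h\ge C_1+1$, it follows that $W\ge cS_0\eu^{\pi h/2}$. If $h<C_1+1$, the same bound follows from $W\ge cS_0$.
\end{proof}

\subsection{Known nonlinearities and unknown disturbances}

The graded cascade can be combined with a model-based one. Neither the model nor the input needs to be analytic in the next statement, and the prediction is asymptotically exact when $d=0$.

\begin{cor}\label{cor:decoupling}
Consider \eqref{eq:plant} under Assumption~\ref{ass:lip}. For all $h,\rho,\epsilon>0$ there is a time-invariant predictor, made of one high-gain observer and two cascades, whose outputs $\hat x$ and $\hat d$ satisfy
\[
 \limsup_{t\to\infty}\Big(|\hat x(t)-x(t+h)|+|\hat d(t)-d(t+h)|\Big)\le\epsilon\norm{d}_\rho
\]
for every input, every $\rho$-analytic $d$, and all initial conditions.
\end{cor}

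\section{Trade-offs between delay, accuracy, and noise}\label{sec:tradeoff}

By \eqref{eq:Z} and \eqref{eq:L1}, a single model-free predictor responds to a constant residual with an error of at least $h^n|d|/C$. A cascade is therefore indispensable for Problem~\ref{prob:main}. For long delays its members cannot all be equal, even if their common gain is allowed to depend on $N$ and $h$. Indeed, if $N$ identical model-free sub-predictors have accuracy $1$, the second inequality in \eqref{eq:test} gives $\kappa h\le(n+1)\rho$ for their prototype. Proposition~\ref{prop:kappa} then forces $h\le(n+1)\rho/c_n$.

With an exact model, the sufficient condition of \citet{rojas} makes $N$ proportional to $h$, with a factor set by the Lipschitz constant and the gain margin. Without a model there is no gain-margin condition, and the true nonlinearity need not be globally Lipschitz. The plant enters only through $\rho$ and $\norm{d}_\rho$. In exchange, $N$ is exponential in $h/\rho$.

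The noise gain is doubly exponential in $h/\rho$, which restricts practical use to moderate values of this ratio. This sensitivity belongs to the problem itself. For any $t_1$, the signal
\[
 d(t)=\exp\big(-\eu^{-\pi(t-t_1)/(2\rho)}\big)
\]
has $\norm{d}_\rho\le1$. Let $y$ be its $n$-fold primitive vanishing at $-\infty$, so that $y(t_1)=c\rho^n$. Since $d(t-s)\le d(t)\eu^{-\pi s/(2\rho)}$ for $t\le t_1$ and $s\ge0$, we have $|y(t)|\le\rho^n\exp(-\eu^{\pi h/(2\rho)})$ for $t\le t_1-h$. Under noise of this size no predictor can distinguish $y$ from $-y$, and it misses one of them by at least $c\rho^n$ at time $t_1$.

We point out three limits of our statements. They concern asymptotic errors and give no bound on transients. The optimality in Theorem~\ref{thm:main} is among model-free cascades \eqref{eq:cascade} of a fixed order, and other extrapolation schemes may depend more mildly on $\epsilon$. Finally, analyticity of the residual is a hypothesis on the trajectory. We do not claim that it survives when the prediction is fed back to a plant with an unknown nonlinearity.

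\section{Illustrative example}\label{sec:example}

Consider an oscillation of the pendulum $\ddot y=-\sin y$ with amplitude $\alpha\in(0,\pi)$, to be predicted without any knowledge of the restoring force. We take $n=2$, $\varphi=0$, and $d=-\sin y$. Let $K$ and $K'$ be the complete elliptic integrals of moduli $\sin(\alpha/2)$ and $\cos(\alpha/2)$. Up to a time shift, $\dot y=2\sin(\alpha/2)\operatorname{cn}t$, and the Fourier series of $\operatorname{cn}$ gives
\[
 y(t)=\sum_{m=1,3,5,\dots}\frac{4\sin(\omega_mt)}{m\cosh(K'\omega_m)}\;,\qquad
 \omega_m=\frac{m\pi}{2K}\;.
\]
Thus $d$ is $\rho$-analytic for every $\rho<K'$.

The prototype of \citet{rojas} is $L^\star\approx[0.4612,\,0.0791]^\top$, and
\[
 |T(\iu\omega)|^{-2}=1+\frac{\omega^4-2\omega^2(l_2\cos\omega+l_1\omega\sin\omega)}{l_1^2\omega^2+l_2^2}\;.
\]
A numerical evaluation of \eqref{eq:kappa} gives $\kappa(L^\star)\approx1.32$, attained at $\omega_*\approx0.20$. By Theorem~\ref{thm:uniform}(a), the asymptotic output error of the uniform cascade is $O(1/N)$ when $h<K'/\kappa$.

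This threshold is exact for the individual trajectory. The $m$th harmonic of the steady-state error has amplitude
\[
 \frac{4\,|1-T(\iu\omega_mh/N)^N|}{m\cosh(K'\omega_m)}\;.
\]
If $h>K'/\kappa$ and $m$ is chosen so that $\omega_mh/N$ is closest to $\omega_*$, this amplitude grows exponentially with $N$.

For $\alpha=\pi/2$ we have $K=K'\approx1.854$. Adding equal sub-predictors drives the error to zero for delays up to about $1.40$, less than a fifth of the period $4K\approx7.42$, and drives it to infinity for longer ones. The graded cascades of Theorem~\ref{thm:main} drive it to zero for every delay.

\section{Conclusions}

Cascades of sub-predictors can inherit the insensitivity of high-gain observers to model errors when these errors are analytic in time. With equal delays this happens up to an exact horizon, which no vector gain can extend beyond a fixed multiple of the analyticity width. Grading the delays removes the horizon for model-free cascades, and the required number of sub-predictors is determined up to constants, jointly in the delay and the accuracy.

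We have not determined the best constant $c_n$ in Proposition~\ref{prop:kappa}. We also do not know whether a single cascade \eqref{eq:cascade} containing a wrong nonlinear model can reach every horizon. Our grading assigns different frequency bands to different sub-predictors, and a nonlinearity mixes these bands.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:iss}]
The model-free case is a cascade of exponentially stable linear equations. In the uniform case, let $X$ be the fundamental matrix of the linear part of \eqref{eq:dilated}. Choose $c>0$ below its decay rate, so that $I=\int_0^\infty\eu^{c\tau}|X(\tau)|\rd\tau<\infty$. Let $a$ and $b$ be the two suprema in the statement, and put $m(\tau)=a\eu^{-c(\tau-\tau_0)}+b$. If the claim holds for the preceding sub-predictor, variation of constants shows that $\delta=\xi^j-\bar\xi^j$ satisfies
\[
 |\delta(\tau)|\le Cm(\tau)+\eta\gamma\int_{\tau_0}^\tau|X(\tau-s)|\,|\delta(s)|\rd s\;.
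\]
Since $m(s)\le\eu^{c(\tau-s)}m(\tau)$, this gives $|\delta|\le2Cm$ as soon as $\eta\le1$ and $\eta\gamma I\le1/2$. Induction on $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:line}]
By Lemma~\ref{lem:iss} with $\bar e=0$, the error $e$ is bounded. Let $t_m\to\infty$. By Montel's theorem, along a subsequence the translates $d(\cdot+t_m)$ and $\Delta(\cdot+t_m,\cdot)$ converge locally uniformly to data $\bar d$ and $\bar\Delta$ on the full strip. These satisfy the same bounds, and $\norm{\bar d}_\rho\le\norm{d}_\rho$. Let $\bar e$ be the corresponding solution. For fixed $R$, the function $\bar e(\cdot-t_m)$ solves the original equation on $[t_m-R,t_m]$ up to a forcing term that tends uniformly to zero. Lemma~\ref{lem:iss} gives $\limsup_m|e(t_m)-\bar e(0)|\le C\eu^{-cR}$, and $R$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:mult}]
Let $a=\rho-\rho'$ and $f_a(t)=\frac12(f(t+\iu a)+f(t-\iu a))$, using boundary values if $\rho'=0$. Poisson's formula for a strip states that $f=\Pi_a*f_a$, where $\Pi_a(t)=1/(2a\cosh(\pi t/2a))$ has the Fourier transform $1/\cosh(a\omega)$. Hence $G(\partial)f=g*f_a$, where $g$ has the Fourier transform $\mu$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\norm{g}_{\mathcal L^1}^2\le C(b\norm{\mu}_{\mathcal L^2}^2+b^{-1}\norm{\mu'}_{\mathcal L^2}^2)$ for all $b>0$. Optimizing $b$, which yields the Carlson--Beurling inequality, proves the claim.
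\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:uniform}(a)]
By Lemma~\ref{lem:line}, it suffices to construct a small solution on $\RE$ for data given on the full strip.

\emph{Step 1: moving the nonlinearity to the last equation.} For a smooth function $e$ define
\begin{equation}\label{eq:tilde}
 \tilde e_k=e_k+\sum_{i<k}\partial^{k-1-i}\big[\Delta_i(t,e(t))\big]\;.
\end{equation}
Then $\tilde e_1=e_1$. The functions $e^j$ solve \eqref{eq:error} if and only if the $\tilde e^j$ solve it with $\Delta-Bd$ replaced by $Bw^j$, where $w^j=\sum_{i\le n}\partial^{n-i}[\Delta_i(t,e^j)]-d$.

Let $J$ collect the derivatives $\partial^l\tilde e_k$ with $k+l\le n$. Differentiate \eqref{eq:tilde} $l$ times. By triangularity, the sum involves only derivatives $\partial^{l'}e_{k'}$ with $k'+l'<k+l$, so these equations can be solved recursively for the $\partial^le_k$. Also, $w^j$ involves only derivatives with $k'+l'\le n$. Consequently,
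\[
 e^j=E(t,J^j)\;,\qquad w^j=F(t,J^j)-d\;,
\]
where $E$ and $F$ are holomorphic for $|\Im t|<\rho$ and $|J|<r_1$, are real for real arguments, and vanish at $J=0$. By Assumption~\ref{ass:analytic} and Cauchy's estimates they are Lipschitz in $J$. The radius $r_1$ and the Lipschitz constants depend only on $n$, $r$, and $M$.

\emph{Step 2: the linear estimate.} Fix $\kappa'$ with $\max\{\kappa,0\}<\kappa'<\rho/h$, and put $\rho_j=\rho-\kappa'j\eta$. For $0\le l\le n-1$ and $m\ge1$, let
\[
 \mu(\omega)=\frac{(\iu\omega)^l\,T(\iu\omega)^m}{D(\iu\omega)\cosh(\kappa'm\omega)}\;.
\]
On the imaginary axis $|T|\le\eu^{\kappa|\omega|}$, and $T'$, $1/D$, and $(1/D)'$ are bounded. Hence $|\mu|\le Cm^{-l}\eu^{-cm|\omega|}$ and $|\mu'|\le Cm^{1-l}\eu^{-cm|\omega|}$, so that $\norm{\mu}_{\mathcal L^2}\norm{\mu'}_{\mathcal L^2}\le Cm^{-2l}$. Lemma~\ref{lem:mult}, in the time scale $t/\eta$, gives
\[
 \norm{\partial^l\,(T^m/D)(\eta\partial)f}_{\rho_{i+m}}\le C\big(\eta(m+1)\big)^{-l}\norm{f}_{\rho_i}\;.
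\]
This also holds for $m=0$, because $s^l/D$ has an integrable kernel.

For $w=(w^1,\dots,w^N)$ put $\norm{w}=\max_j\norm{w^j}_{\rho_j}$, and define $\tilde e^j$ by \eqref{eq:link}. Then $\tilde e_1^j=\eta^n\sum_{i\le j}(T^{j-i}/D)(\eta\partial)w^i$, and therefore
\begin{equation}\label{eq:sum}
 \norm{\partial^l\tilde e_1^j}_{\rho_j}\le C\eta^{n-l}\norm{w}\sum_{m=1}^Nm^{-l}\;,\qquad0\le l\le n-1\;.
\end{equation}
Together with \eqref{eq:state} and $n\ge2$, this gives $\norm{J^j}_{\rho_j}\le CN^{-1}\log N\,\norm{w}$.

\emph{Step 3: the fixed point.} Each $J^j$ is linear in $w$. For large $N$, the map $w\mapsto(F(\cdot,J^j)-d)_{j=1}^N$ is thus a contraction of the ball $\norm{w}\le2\norm{d}_\rho$. Its fixed point gives a solution of \eqref{eq:error} with $|e^j|\le CN^{-1}\log N\,\norm{d}_\rho\le r/2$. The bound on $e_1^N$ is \eqref{eq:sum} with $l=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:uniform}(b)]
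We use a discrete version of the logarithmic convexity method of \citet{agmon}. Fix $\omega>0$ with $\log|T(\iu\omega)|>\rho\omega/h$. Define $d$ by
\[
 \eta^nd(\eta\tau)=f^{(n)}(\tau)\;,\qquad
 f(\tau)=\frac{\eta^n\cos\omega\tau}{\omega^n\cosh(\rho\omega/\eta)}\;.
\]
Then $\norm{d}_\rho\le1$, and the errors are bounded by Lemma~\ref{lem:iss}.

For bounded real signals let $\langle v,w\rangle=\lim_RR^{-1}\int_0^Rvw\,\rd\tau$, with the limit taken along a fixed free ultrafilter on the positive integers. Let $[v]=\langle v,v\rangle^{1/2}$, so that $[v]\le\limsup|v|$. Shifting both signals by $s$ changes the average over $[0,R]$ by $O(\min\{1,|s|/R\})$. It follows that convolution with an integrable kernel $g$ has norm at most $\norm{g}_{\mathcal L^1}$, and that its adjoint is convolution with $g(-\cdot)$. Convolutions commute, so $\mathsf T=T(\partial)$ is a normal operator.

Transients have zero seminorm, so \eqref{eq:dilated} gives $\sum_k[\xi_k^j]\le C([\xi_1^{j-1}]+[f])$ for large $N$. Put $v^j=\xi_1^j+f$. Since $s^n/D=1-T$, we obtain
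\begin{equation}\label{eq:v}
 v^0=f\;,\qquad v^j=\mathsf Tv^{j-1}+q^j\;,\qquad
 [q^j]\le\tfrac12\zeta\big([v^{j-1}]+[f]\big)\;,\qquad\zeta=C/N\;.
\end{equation}
If $a=[\mathsf Tv]^2/[v]^2$, normality gives, for every $q$, the identity
\[
 [\mathsf T(\mathsf Tv+q)]^2-a[\mathsf Tv+q]^2
 =[(\mathsf T^*\mathsf T-a)v+\mathsf T^*q]^2-a[q]^2\;.
\]
Thus $a_j=[\mathsf Tv^j]^2/[v^j]^2$ satisfies $a_j\ge a_{j-1}(1-[q^j]^2/[v^j]^2)$, with $a_0=|T(\iu\omega)|^2>1$.

We claim that $[v^j]\ge[f]$ and $a_j\ge a_0(1-\zeta^2)^j$ for $j\le N$, when $N$ is large. If this holds for $j-1$, then $[q^j]\le\zeta[v^{j-1}]$ and $a_{j-1}\ge a_0(1-N\zeta^2)$. By \eqref{eq:v},
\[
 [v^j]\ge\big(\sqrt{a_{j-1}}-\zeta\big)[v^{j-1}]
 \ge\big(\sqrt{a_0}-C/N\big)[v^{j-1}]\ge[v^{j-1}]\;,
\]
and the claim follows for $j$. Multiplying these inequalities gives $[v^N]\ge c|T(\iu\omega)|^N[f]$. Hence
\[
 \limsup_{t\to\infty}|e_1^N(t)|\ge[v^N]-[f]\ge cN^{-n}|T(\iu\omega)|^N\eu^{-\rho\omega N/h}\;,
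\]
which grows exponentially by the choice of $\omega$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:graded}]
The function $k(x)=2\psi(x)/(\pi x^2)$ is bounded, is $O(x^{-2}\log x)$ at infinity, and has integral $1$ by \eqref{eq:bode}. By dominated convergence there is $a\in(0,1/2]$ with
\[
 \int_0^\infty|k(x)|\big(\max\{x,1/x\}^a-1\big)\rd x\le\tfrac12\;.
\]
Set $\bar\Omega=\Omega\exp\big(\frac\pi2(h'+1)+\frac2a\big)$ and
\[
 \delta(\lambda)=\min\Big\{1,\,\max\big\{(\Omega/\lambda)^a,(\lambda/\bar\Omega)^a\big\}\Big\}\;,\qquad
 \nu(\lambda)=\frac2\pi\int_0^\lambda(1-\delta(s))\rd s\;.
\]
The measure $\rd\nu$ is supported on $[\Omega,\bar\Omega]$. Let $N'=\lfloor\nu(\bar\Omega)\rfloor\le\bar\Omega$, and define $\lambda_j\in[\Omega,\bar\Omega]$ by $\nu(\lambda_j)=j$ for $1\le j\le N'$. Then $\lambda_j\ge\Omega+j$ and
\begin{equation}\label{eq:total}
 \sum_j\frac1{\lambda_j}\ge\int\frac{\rd\nu(\lambda)}{\lambda}-\frac1\Omega
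 \ge\frac2\pi\left(\log\frac{\bar\Omega}{\Omega}-\frac2a\right)-1=h'\;.
\end{equation}

The function $\log\delta$ is $a$-Lipschitz in $\log\lambda$, so $|\delta(\omega/x)-\delta(\omega)|\le\delta(\omega)(\max\{x,1/x\}^a-1)$. The substitution $x=\omega/\lambda$ and the choice of $a$ give
\[
 \int\psi(\omega/\lambda)\rd\nu(\lambda)=\omega\int_0^\infty k(x)\big(1-\delta(\omega/x)\big)\rd x
 \le\omega-\tfrac12\omega\delta(\omega)\;.
\]
The counting function of the $\lambda_j$ is $\lfloor\nu\rfloor$. Integration by parts and \eqref{eq:psi} show that $\sum_j\psi(\omega/\lambda_j)$ differs from this integral by at most $\int_0^{\omega/\Omega}|\psi'|\le C\log(1+\omega)$. Since $\omega\delta(\omega)\ge\sqrt\omega$ for $\omega\ge1$,
\[
 \sum_j\psi(\omega/\lambda_j)\le\omega-\tfrac14\sqrt\omega+C\;,\qquad\omega\ge0\;.
\]
By \eqref{eq:total} there is $\vartheta\in(0,1]$ such that the delays $h_j=\vartheta/\lambda_j$ have sum $h'$. Apply the last inequality at $\vartheta\omega$. The claim follows because $\omega-\sqrt\omega/4$ is increasing for $\omega\ge1/64$ and bounded on $[0,1/64]$.
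\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:link}]
The function $D_j$ has no zeros on $[0,\infty)$ and tends to $+\infty$, so it is positive there. Let $E(s)=\eu^{h_js}D_j(s)=s^n\eu^{h_js}+p_j(s)$ and $a\ge0$. The quotient $\eu^{h_js}E(a-s)/E(a+s)$ is holomorphic and bounded in $\Re s\ge0$, and has modulus one on the imaginary axis. Hence
\begin{equation}\label{eq:reflect}
 |E(a-\sigma)|\le\eu^{-h_j\sigma}|E(a+\sigma)|\;,\qquad a,\sigma\ge0\;.
\end{equation}

For \eqref{eq:L1} we may assume $h_j>0$ and rescale to $h_j=1$. Suppose that the stable gains were unbounded. Divide \eqref{eq:reflect}, with $a=0$, by $|L_j|$ and pass to a limit along a subsequence. This gives a nonzero polynomial $q$ with $|q(-\sigma)|\le\eu^{-\sigma}|q(\sigma)|$ for all $\sigma\ge0$, which is impossible. So $b_j\le C$.

For \eqref{eq:L2}, put $x=S^n/b_j$, so that $h_jS\le Cx^{1/n}$. Taking both parameters in \eqref{eq:reflect} equal to $\sigma/2$ gives $D_j(\sigma)\ge\eu^{-h_j\sigma/2}b_j$. On $[S,2S]$ we thus have $0<1-T_j\le2^n\eu^{h_jS}x$. This proves \eqref{eq:L2} when $x\le x_0$, for some $x_0>0$ depending only on $n$.

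Let $x>x_0$ and $P=\max_{[0,2S]}|p_j|\ge b_j$. For every $z\in\mathbb C$, the mean of $\log|\sigma-z|$ over $[S,2S]$ is at least $\log(2S+|z|)-C$. Factoring $p_j$, we see that the mean of $\log|p_j|$ is at least $\log P-C$. Since $D_j\le(2S)^n+P$ on this interval, the mean of $\log|T_j|$ is at least $-2h_jS-C-\log(1+2^nx)\ge-Cx$.

For \eqref{eq:L3}, note that $|T_j(\iu\omega)|\le2$ if $|p_j(\iu\omega)|\ge2\omega^n$. Otherwise, $|T_j(\iu\omega)|\le6\omega^{2n}/|q(\omega)|$, where $q(\omega)=\omega^{2n}-|p_j(\iu\omega)|^2$ is a monic polynomial with zeros $z_1,\dots,z_{2n}$. In both cases,
\[
 \log^+|T_j(\iu\omega)|\le\log6+\sum_{m=1}^{2n}\log^+\frac{\omega}{\big|\omega-|z_m|\big|}\;.
\]
By scaling, the integral of each summand over $(0,\infty)$ against $\rd\omega/\omega$ is bounded by an absolute constant. Since $\omega^{-2}\le1/(W\omega)$ for $\omega\ge W$, the claim follows.
\end{proof}

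\begin{proof}[Proof of Prop.~\ref{prop:kappa}]
Write $\psi^+(\omega)=\log^+|T(\iu\omega)|$. Apply \eqref{eq:poisson} to the prototype alone and let $\sigma\to0$. This gives $\int_0^\infty\psi^+\omega^{-2}\rd\omega\ge\pi/2$, and in particular $\kappa>0$. By \eqref{eq:L3}, there is $W\ge1$, depending only on $n$, with $\int_0^W\psi^+\omega^{-2}\rd\omega\ge1$. We may assume that $\kappa\le1$, and it suffices to bound this integral by $C\kappa$ with $C$ depending only on $n$. The part over $[1,W]$ is at most $\kappa\log W$.

On $(0,1]$ consider
\[
 R(\omega)=\frac{1-|T(\iu\omega)|^{-2}}{\omega}=\frac{F(\omega^2)}{\omega\,Q(\omega^2)}\;,
\]
where $Q(\omega^2)=|p(\iu\omega)|^2$ and $F(\omega^2)=|p(\iu\omega)|^2-|D(\iu\omega)|^2$. Since $\psi^+\le\kappa\omega\le1$, we have $R\le2\kappa$ and $\psi^+/\omega\le2R^+$, where $R^+=\max\{R,0\}$. It remains to bound $\int_0^1R^+\rd\omega/\omega$.

The nonzero entire function $F$ belongs to a finite-dimensional space that depends only on $n$. Let $\zeta_0$ maximize $|F|$ on $[0,1]$. By equivalence of norms, $|F|\le C|F(\zeta_0)|$ on $|\zeta-\zeta_0|\le4$. Jensen's formula bounds the number of zeros $\zeta_m$ in $|\zeta-\zeta_0|\le2$ by $C$. Landau's lemma \citep[\S3.9, Lemma~$\alpha$]{titchmarsh} states that, under this growth bound, $F'/F-\sum_m(\zeta-\zeta_m)^{-1}$ is bounded by $C$ on $|\zeta-\zeta_0|\le1$. Adding the zeros of the polynomial $Q$ to the list $\zeta_m$, we obtain
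\[
 \frac{\omega R'(\omega)}{R(\omega)}=-1+\sum_m\pm\frac{2\omega^2}{\omega^2-\zeta_m}+O(\omega^2)\;,
\]
with at most $C$ terms. Each term of the sum is close to an even integer unless $\omega^2$ is comparable to $|\zeta_m|$, and the remainder is small unless $\omega$ is comparable to $1$. Hence $|\omega R'/R|\ge1/2$ outside at most $C$ intervals, each of logarithmic length at most $C$.

These intervals contribute at most $C\kappa$ to the integral. On each of the remaining intervals, $R$ is monotone and has constant sign. Where it is positive, $\int R\,\rd\omega/\omega\le2\int|R'|\rd\omega\le4\kappa$. Summing the contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:decoupling}]
With $x_{n+1}=d$, system \eqref{eq:plant} becomes a Lipschitz triangular system of order $n+1$ with residual $\dot d$. A delay-free high-gain observer with large scalar gain $\lambda$ gives an estimate $\tilde d$ such that $\limsup|\tilde d-d|\le C\lambda^{-1}\limsup|\dot d|$. This standard bound follows from the proof of Lemma~\ref{lem:iss}, with $\eta=1/\lambda$ and no delay. By Cauchy's estimate, $\limsup|\dot d|\le\norm{d}_\rho/\rho$.

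Next, regard $d$ as the output of a chain of $n$ integrators with residual $d^{(n)}$. After an initial interval, $\|d^{(n)}\|_{\rho'}\le C\norm{d}_\rho$ for $\rho'=\min\{\rho/2,h\}$. Feed $\tilde d$ to a cascade from Theorem~\ref{thm:main}(a) with accuracy $\epsilon'$, and call its predicted output $\hat d$. This cascade is linear and stable, so
\[
 \limsup_{t\to\infty}|\hat d(t)-d(t+h)|\le\big(C\epsilon'+C(\epsilon')/\lambda\big)\norm{d}_\rho\;.
\]

Finally, fix a uniform cascade as in Lemma~\ref{lem:iss}, add $B\hat d(t-h+\theta_j)$ to its $j$th equation, and set $\hat x=z^N$. The forcing term in \eqref{eq:error} becomes $B(\hat d(t-h)-d(t))$. By Lemma~\ref{lem:iss}, the asymptotic prediction error is at most a fixed multiple of the bound above. Choose $\epsilon'$ small, and then $\lambda$ large.
\end{proof}

\end{document}
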